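# Deciding When There Is Enough Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who pays for each observation must decide when to stop gathering evidence and act. We study the exact form of this problem for independent, identically distributed observations of fixed cost. We assume finitely many hypotheses with distinct, strictly positive, rational likelihood functions, and finitely many actions with rational losses. When an observation has two possible outcomes, we prove that the problem is decidable, for any number of hypotheses. The optimal risk for a rational prior can be compared exactly with any rational number, so an exactly optimal test can be computed. Without a prior, it is decidable whether some test meets given rational bounds on its risk under each hypothesis. Along the way, we show that the optimal risk for a rational prior is transcendental unless an eventually periodic test attains it. With three outcomes, it is undecidable whether the first observation is worth making.

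## 1 Introduction

Bob is handed a coin and told that it lands heads with probability 1/4, 1/2, or 3/4. He may toss it as often as he likes, at a dollar a toss. He must then name the bias, and a wrong answer costs him a thousand dollars. After twenty tosses he has some evidence about the coin. Does he have enough? If he is unwilling to assume a prior, can he keep his expected bill to two hundred dollars, whichever coin he was given?

Halpern and Pucella [2003, 2006] give a logic in which Bob can say how much evidence he has. They treat evidence as a function from priors to posteriors, so that it makes sense even when the hypothesis is chosen nondeterministically. One of their aims is to specify and verify systems, such as intrusion detectors, that accumulate evidence until they can act on it. However, a formula of their logic speaks about boundedly many observations. Bob's questions involve unboundedly many, and they quantify over all ways of deciding when to stop.

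These questions go back to Wald [1947] and to Arrow, Blackwell, and Girshick [1949]. For a choice between two hypotheses, it is optimal to stop when the weight of evidence leaves an interval [Wald and Wolfowitz 1948]. For more hypotheses, there are characterizations by dynamic programming [Novikov 2009], asymptotically optimal tests [Dragalin, Tartakovsky, and Veeravalli 1999], and numerical methods [Wang 2015; Novikov 2022]. In verification, values can be approximated for Markov decision processes with a fixed unknown environment [Raskin and Sankur 2014; Chatterjee, Doyen, Raskin, and Sankur 2025; Bordais and Raskin 2026]. Exact questions are known to be undecidable for partially observable processes [Madani, Hanks, and Condon 2003] and for robust ones [arXiv:2612.22698, Theorem 35].

Approximation alone does not answer Bob's questions. If stopping and continuing are exactly tied, or if a bound can be met only with equality, no amount of precision reveals this. Nor can he search for a finite-state solution, since optimal tests can be aperiodic.

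We show that both questions are decidable for every finite set of coins with distinct rational biases in $(0,1)$ and every finite rational loss table. We also show that the first becomes undecidable if the coin is replaced by a three-sided die.

The positive result rests on transcendence. An optimal test continues only inside finitely many strips in the plane of possible counts. If it can continue forever in a strip of irrational slope, then its behavior at suitable time scales is a concatenation of a few blocks. We prove that the blocks can be rearranged so that the test drifts out of the strip, while any given algebraic equation satisfied by its risks remains *exactly* true. The rearranged test cannot be optimal. Thus, an exact tie can come only from periodic behavior, which can be found by search.

Using transcendence to rule out ties is an idea we take from Luca, Ouaknine, and Worrell [2022]. Their results, like those of Ferenczi and Mauduit [1997], concern power series whose coefficients code an irrational rotation. Our risks are sums of products of noncommuting matrices, and we treat them by a variant of the method of Mahler [1929].

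Section 2 gives the definitions and states the theorems. Sections 3 and 4 develop the rearrangement argument, and Section 5 shows that it applies to optimal tests. Section 6 gives the decision procedures, and Section 7 treats three outcomes.

## 2 Evidence, tests, and risk

An *evidence space* consists of finite sets $\mathcal H$ of hypotheses and $\mathcal O$ of outcomes, and a probability measure $\mu_h$ on $\mathcal O$ for each $h\in\mathcal H$. The likelihood $\mu_h(\omega)$ of a finite sequence $\omega$ of outcomes is the product of the likelihoods of its terms. The weight of evidence that $\omega$ lends to $h$ is $\mu_h(\omega)/\sum_{h'}\mu_{h'}(\omega)$. It maps a prior $\pi$ to the posterior proportional to $\pi(h)\mu_h(\omega)$.

A *testing problem* is an evidence space together with a finite set of actions and a loss $\ell(a,h)\ge0$ for taking action $a$ when $h$ holds. Each observation costs 1. **Throughout, the measures $\mu_h$ are distinct, strictly positive, and rational, and the losses are rational.** We write $M$ for the largest loss.

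After each sequence of outcomes, a *test* makes a possibly random *choice*: either $go$, meaning observe again, or an action, meaning stop. Let $x(\omega,d)$ be the probability that the test $T$, when fed $\omega$, chooses $go$ at every proper prefix and $d$ at $\omega$. Its *risk* under $h$ is

$$R_h(T)=\sum_\omega\mu_h(\omega)\Big(x(\omega,go)+\sum_a x(\omega,a)\ell(a,h)\Big).$$

The arrays $x$ form a compact convex set in the product topology, on which $R_h$ is affine and lower semicontinuous. For a prior $\pi$, let $R_\pi=\sum_h\pi(h)R_h$ and let $V(\pi)=\min_T R_\pi(T)$. A minimizer is a *Bayes test*. A choice is *optimal* after $\omega$ if it begins a Bayes test for the posterior.

The least risk $V_n(\pi)$ of a test that makes at most $n$ observations can be found by backward induction. A Bayes test makes at most $M$ observations on average, so truncating it gives

$$V_n(\pi)-M^2/n\le V(\pi)\le V_n(\pi).\tag{1}$$

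Until Section 7, the outcomes are heads and tails, and $p_h$ is the probability of heads. A *node* $z=(n,i)$ records that $n$ tosses produced $i$ heads, and $\mu_h(z)=p_h^i(1-p_h)^{n-i}$. A *rule* is a deterministic test whose choice depends only on the node.

Given a slope $\theta\in(0,1)$, the *offset* of $z$ is $t=i-\theta n$. Given a positive integer *width* $W$, the *core* of slope $\theta$ is the set of nodes with $|t|\le W$, and the *strip* is the set with $|t|\le W+2$. We call a strip rational or irrational according to its slope.

A rule is *periodic* if, from some time on, every node it reaches lies in one of finitely many rational strips, and its choice depends only on the strip and the offset. Such a rule has a finite description. It eventually runs as a finite absorbing Markov chain, so its risks are rational and can be computed.

**Theorem 2.1:** *Consider testing problems with two outcomes and a rational prior $\pi$.*

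*(a) Either $V(\pi)$ is transcendental, or it is rational and attained by a periodic rule.*

*(b) There is an algorithm that, given the problem, $\pi$, and a rational $r$, decides which of $V(\pi)<r$, $V(\pi)=r$, and $V(\pi)>r$ holds. Hence it is decidable whether stopping is optimal after a given sequence of outcomes, and a Bayes test is computable from the problem and $\pi$.*

A *specification* is a finite list of requirements $R_{\pi_i}(T)\le r_i$, with rational priors $\pi_i$ and rational bounds $r_i$. If each $\pi_i$ is concentrated on one hypothesis, this is Bob's prior-free question.

**Theorem 2.2:** *For testing problems with two outcomes, a specification is met by some test if and only if it is met by a finite mixture of periodic rules. It is decidable whether this is the case.*

**Theorem 2.3:** *For testing problems with three outcomes, nine hypotheses, and a rational prior, it is undecidable whether it is optimal to stop before the first observation.*

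We need a little geometry. For a fixed slope $\theta$,

$$\mu_h(z)=e^{n\kappa_h}o_h^{\,t},\qquad \kappa_h=\theta\log p_h+(1-\theta)\log(1-p_h),\qquad o_h=\frac{p_h}{1-p_h}.\tag{2}$$

Since $\kappa_h$ is strictly concave in $p_h$, at most two hypotheses share a value of it. For $g\ne g'$, we have $\kappa_g=\kappa_{g'}$ exactly at the *critical slope*

$$\theta(g,g')=\frac{\log\big((1-p_{g'})/(1-p_g)\big)}{\log(o_g/o_{g'})}.$$

Factoring the two rationals tells us whether this slope is rational.

**Lemma 2.4:** *For every real prior $\pi$ there is a width $W$ such that $go$ is optimal only in the cores of the slopes $\theta(g,g')$, where $g,g'$ are neighbors when the support of $\pi$ is ordered by bias. If $\pi$ is rational, $W$ can be computed.*

**Proof:** Let $g$ have the largest likelihood at $z$ in the support of $\pi$. Suppose that the other hypotheses have total posterior probability below $1/(M+1)$. Stopping with the best action for $g$ then loses less than 1 relative to knowing the hypothesis, so $go$ is not optimal.

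Otherwise, the second largest likelihood is at least $\pi(g)/(M+1)$ times the largest. By unimodality in $p_h$, it belongs to a neighbor $g'$ of $g$. At slope $\theta(g,g')$, the ratio of the two likelihoods is $(o_{g'}/o_g)^t$, which bounds $|t|$. ∎

Given finitely many cores, call a test *confined* if it chooses $go$ only in them. Strips of different slopes are eventually disjoint, so a confined test eventually stays in one strip, where a fixed number of consecutive heads stops it. Under every hypothesis, its probability of lasting $n$ more steps is therefore $O(e^{-\epsilon n})$, for some $\epsilon>0$, and its risk is bounded.

**Example 2.5:** Take biases 1/2 and 3/4, a uniform prior, and loss 1000 for naming the wrong bias. Heads multiplies the odds by 3/2, and tails by 1/2. When the odds lie in $[1/2,2]$, stopping has risk at least $1000/3$. Forty more tosses reduce the error probability to at most $\frac12(\sqrt{3/8}+\sqrt{1/8})^{40}<0.13$, for a risk below 170. Some infinite sequence of outcomes keeps the odds in $[1/2,2]$, and every Bayes test continues along it. That sequence has the irrational slope $\log2/\log3$. By Theorem 2.1, the optimal risk is transcendental. ∎

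## 3 A gap principle

A polynomial with rational coefficients cannot take a very small nonzero value at a rational point with a small denominator. We need a version of this fact for power series. The dimension count below is modeled on the one used in Mahler's method (see [Adamczewski and Faverjon 2023]). Corvaja and Zannier [2005] prove a related result for $S$-unit points.

For tuples of variables $x$ and $y$, let $\mathcal B=\mathbb Q\{x\}[y]$. Its elements are polynomials in $y$ whose coefficients are rational power series in $x$ that converge near 0. This ring is Noetherian: the usual proof for convergent series applies, since Weierstrass division preserves rational coefficients.

We use the following fact [Bruns and Herzog 1998, Theorem 4.5.6]. If $I$ is a proper ideal of a Noetherian ring $A$, and $\mathrm{gr}_I A=\bigoplus_j I^j/I^{j+1}$, then

$$\dim \mathrm{gr}_I A=\sup\{\dim A_{\mathfrak n}:\mathfrak n\supseteq I\text{ maximal}\}.\tag{3}$$

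**Lemma 3.1:** *Let $C,\epsilon>0$ and $L_k\to\infty$. Let $z_k=(x_k,y_k)$ be a rational point whose coordinates have a common denominator at most $e^{CL_k}$, with $|x_k|\le e^{-\epsilon L_k}$ and $|y_k|\le C$. If $F\in\mathcal B$ satisfies $|F(z_k)|\le e^{-m_kL_k}$, where $m_k\to\infty$, then $F(z_k)=0$ for all large $k$.*

**Proof:** Suppose not. Fix a nonprincipal ultrafilter containing $\{k:F(z_k)\neq0\}$, and read "almost all" with respect to it. Define

$$P=\{G\in\mathbb Q[x,y]:G(z_k)=0\text{ for almost all }k\},$$
$$J=\{G\in\mathcal B:\text{for each }m,\ |G(z_k)|\le e^{-mL_k}\text{ for almost all }k\}.$$

Every element of $\mathcal B$ is defined and bounded at $z_k$ for large $k$. Hence $J$ is a prime ideal, and it contains $P$ and $F$. Let $\mathfrak m=(x)$, let $b=\dim\mathbb Q[x,y]/P$, and let $b'=\dim\mathrm{gr}_{\mathfrak m}(\mathcal B/J)$. We first show that $b'\ge b$.

Given $D$, put $N=\lceil(CD+1)/\epsilon\rceil$. Let $E_D$ be the image in $\mathcal B/(J+\mathfrak m^N)$ of the polynomials of degree at most $D$. If such a polynomial $G$ is not in $P$, then clearing denominators gives $|G(z_k)|\ge c_Ge^{-CDL_k}$ for almost all $k$, with $c_G>0$. An element of $J+\mathfrak m^N$ has value $O(e^{-\epsilon NL_k})$ for almost all $k$. Thus $G\notin J+\mathfrak m^N$. It follows that $\dim_{\mathbb Q}E_D=\Omega(D^b)$.

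For an upper bound, let $\mathrm{in}(G)$ be the part of $G$ of lowest degree in $x$. These initial forms span an ideal $\mathrm{in}(J)$, and $\mathrm{gr}_{\mathfrak m}(\mathcal B/J)=\mathbb Q[x,y]/\mathrm{in}(J)$. Take the reduced Gröbner basis of $\mathrm{in}(J)$ for an order refining total degree. Its elements are homogeneous in $x$, so they have the form $\mathrm{in}(G_j)$ with $G_j\in J$. Let $C'$ bound the degrees of the $G_j$ in $y$.

Consider a polynomial that is homogeneous of degree $m$ in $x$ and has degree at most $e$ in $y$. Divide it by the basis, and replace each $\mathrm{in}(G_j)$ by $\mathrm{in}(G_j)-G_j$. Modulo $J$, this expresses it as a combination of standard monomials of degree at most $m+e$, plus an element of $\mathfrak m^{m+1}$ of degree at most $e+C'$ in $y$. Doing this for $m=0,\ldots,N-1$ shows that $E_D$ lies in the span of the standard monomials of degree at most $N+D+C'N=O(D)$. There are $O(D^{b'})$ of these. Hence $b'\ge b$.

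By (3), some maximal ideal $\mathfrak n\supseteq J+\mathfrak m$ has $\dim(\mathcal B/J)_{\mathfrak n}\ge b$. The rings $\mathcal B/P\mathcal B$ and $\mathbb Q[x,y]/P$ have the same associated graded ring, so (3) also gives $\dim(\mathcal B/P\mathcal B)_{\mathfrak n}\le b$. Therefore $J$ is a minimal prime over $P\mathcal B$.

Localizing at $J$, we find $G\notin J$ and $e\ge1$ such that $GF^e\in P\mathcal B$. For almost all $k$, we then have $G(z_k)\ne0$ and $G(z_k)F(z_k)^e=0$. This contradicts the choice of ultrafilter. ∎

## 4 Rearranging a test

Call a rule *regular* if it is confined to cores with critical slopes, and there is an $\epsilon>0$ such that the following hold in each strip at all sufficiently late times.

**R1.** If the slope is rational, the choice depends only on the offset $t$.

**R2.** If the slope is irrational, there is a finite set $\Xi\subset\mathbb R$ such that, whenever $\mathrm{dist}(t,\Xi)>e^{-\epsilon n}$, the choice depends only on the component of $\mathbb R\setminus\Xi$ containing $t$.

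A regular rule is periodic exactly when it reaches only finitely many nodes in its irrational strips.

Write $\|\cdot\|$ for distance to the nearest integer. An irrational critical slope $\theta$ is a ratio of logarithms of rationals. It is therefore transcendental, by the Gelfond–Schneider theorem. It also satisfies

$$\|q\theta\|\ge cq^{-C}\quad(q\ge1)\tag{4}$$

for some $c,C>0$ [Baker 1975, Theorem 3.1]. We use three standard facts about large consecutive denominators $q<q'$ of its continued fraction.

- We have $\|m\theta\|\ge\|q\theta\|$ for $0<m<q'$.
- The numbers $q\theta$ and $q'\theta$ lie on opposite sides of their nearest integers. The ratio $\|q'\theta\|/\|q\theta\|$ is a tail of the continued fraction. Since $\theta$ is not quadratic, no such ratio occurs twice.
- Under rotation by $\theta$, the interval $I=[0,\|q\theta\|+\|q'\theta\|)$ splits into two subintervals with first return times $q$ and $q'$. Their iterates before return partition the circle.

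**Proposition 4.1:** *Let $T_1,\ldots,T_m$ be regular rules, with $T_1$ not periodic, and let $\pi$ be a real prior. Let $\Phi$ be a polynomial with rational coefficients that vanishes at $(R_h(T_j))_{h,j}$. Then there are tests $T'_1,\ldots,T'_m$, with risks arbitrarily close to those of $T_1,\ldots,T_m$, such that $\Phi$ vanishes at $(R_h(T'_j))_{h,j}$ and $T'_1$ is not a Bayes test for $\pi$.*

**Proof:** We proceed in five steps.

*Step 1: Windows.* Call a time $n$ exceptional if, for one of the rules and one of its irrational strips, some node at time $n$ has $\mathrm{dist}(t,\Xi)\le e^{-\epsilon n}$. If $n<n'$ are exceptional because of the same point of the same set $\Xi$, then $\|(n'-n)\theta\|\le2e^{-\epsilon n}$. By (4), $n'$ is exponentially large in $n$. So there are $o(\log N)$ exceptional times below $N$. We can therefore choose $L_k\to\infty$ such that $[L_k,kL_k]$ contains none. We pass to subsequences of $k$ finitely often below, and write $L$ for $L_k$.

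*Step 2: Blocks.* Fix a rule and one of its irrational strips. The *letter* at time $n$ records the increment $\lfloor\theta(n+1)\rfloor-\lfloor\theta n\rfloor$ and the choices at the nodes $(n,\lfloor\theta n\rfloor+j)$, for $|j|\le W+1$. Within the window, the letter is a fixed step function of $\theta n\bmod1$, with finitely many cut points.

Any word of letters can be run as a program. The program keeps an index $j$ and makes the choice that the current letter lists for $j$. After $go$, it adds the outcome to $j$ (1 for heads, 0 for tails) and subtracts the increment. Since $go$ is listed only for $|j|\le W$, the index stays in range.

Consider the last denominator that is at most $L$, and the next two. On a subsequence, two consecutive denominators $q<q'$ among these fall into one of the following cases.

(A) $q=O(L)$ and $q'/L\to\infty$. Starting at time $L$, cut the word into blocks of length $q\lceil L/q\rceil$. The letters at $n$ and $n+q$ can differ only if $\theta n$ is within $\|q\theta\|$ of a cut point. Among $q'$ consecutive times, this happens at most three times for each cut point. So there is an initial sequence of blocks, of length tending to infinity, in which the block changes only boundedly often.

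(B) $L\le q<q'=O(L)$. Cut the word at the times $n\ge L$ with $\theta n\bmod 1\in I$. The first cut comes at time $O(L)$, and the blocks have length $q$ or $q'$. Each cut point has just one preimage in $I$ before return, so only boundedly many different blocks occur in the window.

In either case, after a starting time $O(L)$, we have a sequence of blocks of length between $L$ and $O(L)$. The length of the sequence tends to infinity, and its blocks are of boundedly many kinds. Number the kinds. On a subsequence, the number of kinds is constant, and the sequences of numbers converge, position by position, to an infinite sequence $w_1w_2\cdots$. In case (B), we also arrange that the same numbers denote the blocks of length $q$ for all $k$. Do this for every rule and irrational strip.

*Step 3: The new tests.* Let $T_j^{(k)}$ follow $T_j$, with one change. If it is in an irrational strip at that strip's starting time, it runs the blocks numbered $w_1,w_2,\ldots$ from then on. The blocks themselves are those of stage $k$.

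A fixed number of consecutive heads within a block stops the program. So these tests have exponential tails, uniformly in $k$. They agree with the original rules up to a time $m_kL$, where $m_k\to\infty$. Hence, for some $\epsilon'>0$,

$$|R_h(T_j^{(k)})-R_h(T_j)|=O(e^{-\epsilon'm_kL}).\tag{5}$$

*Step 4: The equation is preserved.* Fix a rule and a hypothesis. For a block $b$, let $X_b$ be the matrix of probabilities of passing through $b$ without stopping, from one index to another. Let $Y_b$ be the column vector of expected costs and losses incurred during $b$. For each irrational strip, let $Z$ be the row vector of probabilities of arriving at its indices at the starting time. Then

$$R_h(T_j^{(k)})=y_0+\sum_{\text{irrational strips}}\ \sum_{r\ge1}ZX_{w_1}\cdots X_{w_{r-1}}Y_{w_r}.\tag{6}$$

Here $y_0$ accounts for the earlier steps and the rational strips.

Treat the entries of all the matrices $X_b$ as variables $x$, and the other quantities as variables $y$, separately for each rule, strip, and hypothesis. The right side of (6) is then an element of $\mathcal B$ that does not depend on $k$.

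At stage $k$, the $x$-values are exponentially small in $L$, and the $y$-values are bounded. By **R1**, the risks from late nodes of rational strips belong to a fixed finite set of rationals. Everything else depends on $O(L)$ tosses. So all the values have a common denominator $e^{O(L)}$.

Substitute (6) into $\Phi$ to get $F\in\mathcal B$. By (5) and Lemma 3.1, $\Phi$ vanishes at the risks of the tests $T_j^{(k)}$ for all large $k$.

*Step 5: Drift.* The rule $T_1$ reaches arbitrarily late nodes of some irrational strip, of slope $\theta$. On a subsequence, the patterns of zeros in $Z$ and the $X_b$ for this strip do not depend on $k$. Each prefix of $w_1w_2\cdots$ is the true sequence of blocks at some stage. Since the matrices are nonnegative, $ZX_{w_1}\cdots X_{w_r}\ne0$ for all $r$ and $k$. Thus $T_1^{(k)}$ can survive any number of blocks.

Define the *drift* of a block as the sum of its increments minus $\theta$ times its length. After $r$ blocks, the offset differs from their total drift by a bounded amount. We claim that, for each large $k$, the total drift is unbounded in $r$.

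In case (A), the sequence $w_r$ is eventually constant, and every block has nonzero drift because $\theta$ is irrational. In case (B), blocks begin and end in $I$, so their drifts are $\pm\|q\theta\|$ and $\mp\|q'\theta\|$. Let $\phi$ be a limit point of the frequency of short blocks in $w_1\cdots w_r$; it does not depend on $k$. Bounded drift would give $\phi\|q\theta\|=(1-\phi)\|q'\theta\|$, which holds for at most one pair $q,q'$. This proves the claim.

Let $W'$ exceed both $W+2$ and the width that Lemma 2.4 gives for $\pi$. A toss changes the offset by less than 1. So, with positive probability, $T_1^{(k)}$ chooses $go$ at a node with $n\ge L$ and $W'<|t|\le W'+1$. For large $k$, that node lies in none of the cores of Lemma 2.4. Hence $T_1^{(k)}$ is not a Bayes test for $\pi$. ∎

## 5 The structure of optimal tests

We now show that optimal tests can be taken to be regular. For Theorem 2.2, we must allow ties to be broken by secondary objectives.

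Give each hypothesis a real vector $\lambda(h)$, such that the first coordinates form a prior $\pi$. The *value* at node $z$ of a test $T$ with finite risks, started at $z$, is $\sum_h\lambda(h)\mu_h(z)R_h(T)$. Values are ordered lexicographically, and a test of least value is *best*.

A test that minimizes the first coordinate is confined to the cores of Lemma 2.4. The confined tests form a compact set on which the risks are continuous, so best tests exist. Write $U^*(z)$ for their value.

For a function $U$ on nodes, with $z',z''$ the successors of $z$, put

$$Q_U(z,a)=\sum_h\lambda(h)\mu_h(z)\ell(a,h),\qquad Q_U(z,go)=\sum_h\lambda(h)\mu_h(z)+U(z')+U(z'').$$

Then $U^*(z)=\min_d Q_{U^*}(z,d)$. We call the minimizing choices *best*.

If $U(z)=O(\max_h\mu_h(z))$, then telescoping shows that the value of a confined test started at $z$ is

$$U(z)+\sum_{\omega,d}x(\omega,d)\big(Q_U(z\omega,d)-U(z\omega)\big),\tag{7}$$

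where $z\omega$ is the node reached from $z$ by $\omega$. In particular, a rule that makes only best choices is best. The sum converges absolutely. If its terms are lexicographically nonnegative, then so is the sum, and it is positive if one term is.

Let $T_\lambda$ be the rule that chooses $go$ whenever this is best, and otherwise the first best action in a fixed order.

**Proposition 5.1:** *The rule $T_\lambda$ is regular. If $\lambda=\pi$ is a rational prior, we can compute a time after which $U^*$ is rational on the rational strips, and compute it exactly there.*

**Proof:** We treat the two kinds of strip separately.

*Rational strips.* We adapt the policy improvement argument of Blackwell [1962]. The offset takes finitely many values, each along an arithmetic progression of times. Consider the finitely many confined rules on the strip that depend only on the offset.

Let $U$ be the value function of one of them. For fixed $t$ and a choice $d$ allowed by confinement, (2) shows that each coordinate of $Q_U(z,d)-U(z)$ is a finite linear combination of real exponentials in $n$. Its sign is eventually constant.

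If this difference is eventually negative for some $t$ and $d$, change the rule to choose $d$ at $t$. By (7), this weakly lowers the value at all late nodes, and strictly lowers it at offset $t$. No rule can recur, so the process ends. Then (7) gives $U=U^*$ at all late nodes, and the set of best choices eventually depends only on $t$. This proves **R1**.

For a rational prior, the expressions being compared have the form $\sum_j c_j\beta_j^m$, with rational $c_j$ and positive rational $\beta_j$. Their eventual signs, and a time from which these hold, can be computed.

*Irrational strips.* Let $\theta=\theta(g,g')$. We compare the problem with the one that has only the hypotheses $g$ and $g'$. There the posterior probability of $g$ is

$$u(t)=\frac{\pi(g)o_g^t}{\pi(g)o_g^t+\pi(g')o_{g'}^t},$$

a smooth function of the offset with nonzero derivative. In this smaller problem, let $q_d(u)$ be the least risk of a test with first choice $d$, and let $v=\min_dq_d$. These functions are continuous and concave, and $q_a$ is affine for each action $a$. The *gap* of $d$ at $t$ is $q_d(u(t))-v(u(t))$. By the proof of Lemma 2.4, we may assume that $go$ has positive gap for $|t|>W$.

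Since $g,g'$ are neighbors, every other $h$ in the support of $\pi$ has $\kappa_h<\kappa_g$. So, throughout the strip, the first coordinate of $Q_{U^*}(z,d)$ is

$$\big(\pi(g)\mu_g(z)+\pi(g')\mu_{g'}(z)\big)\big(q_d(u(t))+O(e^{-\epsilon n})\big)\tag{8}$$

for some $\epsilon>0$. The lower bound comes from dropping the other hypotheses. The upper bound comes from playing optimally for the smaller problem, which has bounded risk under every hypothesis.

For each action $a$, the set of $t$ where its gap is zero is a closed interval, possibly empty or a point. Let $\Xi_0$ consist of the endpoints of these intervals and $\pm W$. Call a component of $\mathbb R\setminus\Xi_0$ *flat* if some action has gap zero on it. On the other components, only $go$ has gap zero.

*Claim 1. There is a $c>0$ such that each gap, on each component, is either identically zero or at least $c\,\mathrm{dist}(t,\Xi_0)$ for $|t|\le W+2$.*

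On a flat component, $v$ is affine in $u$. Each gap is then concave and nonnegative in $u$, and the claim follows.

On any other component, the gap of an action $a$ is positive and convex in $u$. The claim can fail only if both the gap and its one-sided derivative vanish at an endpoint $t_0$. Suppose that $t_0$ is the left endpoint; the other case is symmetric.

Pick a choice of gap zero on each component, and extend this selection to be right-continuous in $t$. Let $S_t$ be the rule that follows the selection starting from offset $t$. It is a Bayes test for $u(t)$, so its risk, as an affine function of the prior, supports $v$ at $u(t)$. As $t\downarrow t_0$, the rule $S_t$ agrees with $S_{t_0}$ for longer and longer. The risk of $S_{t_0}$ is therefore the one-sided tangent to $v$, which is $q_a$. That is,

$$R_g(S_{t_0})=\ell(a,g),\qquad R_{g'}(S_{t_0})=\ell(a,g').$$

If $S_{t_0}$ makes boundedly many observations, then $S_t=S_{t_0}$ for $t$ slightly above $t_0$. Then $a$ has gap zero there, a contradiction. Otherwise $S_{t_0}$ is regular and not periodic. Apply Proposition 4.1 to the smaller problem, with $\Phi=(R_g-\ell(a,g))^2+(R_{g'}-\ell(a,g'))^2$. We get a test that has the same risks as $S_{t_0}$ but is not a Bayes test for $u(t_0)$. This contradiction proves the claim.

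*Claim 2. There is a bound $B$ such that, starting in a flat component, $go$ has gap zero for at most $B$ consecutive steps of any sequence of outcomes.*

Consider the maximal open intervals of offsets on which $v$ is affine in $u$. They are disjoint, and each flat component lies in one. Suppose that $go$ has gap zero at a point of such an interval $I$. By concavity, it has gap zero throughout $I$, so $I\subseteq[-W,W]$.

Extend $v$ homogeneously to unnormalized weights. Over $I$, it is linear. It is also the sum of a linear cost and two concave functions, namely the values after heads and after tails. Both must be linear there. Thus $I+1-\theta$ and $I-\theta$ each lie in a maximal interval.

Along the sequence of outcomes, the lengths of the intervals therefore never decrease, so only boundedly many are available. None can recur, since that would give $I+\tau\subseteq I$ with $\tau=i-\theta n\ne0$. This proves the claim.

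Let $\Xi_1=\{\xi-i+\theta m:\xi\in\Xi_0,\ 0\le i\le m\le B\}$. Suppose that $n$ is large and $\mathrm{dist}(t,\Xi_1)>e^{-\epsilon n/2}$. By (8) and Claim 1, best choices have gap zero at $z$, and at the nodes of the strip within $B$ steps after $z$.

If $t$ is not in a flat component, the only best choice is $go$. If it is, Claim 2 shows that every deterministic best test stops within $B$ observations. The best choices at $z$ are then determined by comparing the values of a fixed finite list of tests.

Each coordinate of a difference of two such values has the form $\sum_hc_he^{n\kappa_h}o_h^t$. Among the nonzero terms, if there are any, at most two have the largest $\kappa_h$. Their sum has at most one zero in $t$, which is simple and independent of $n$. Add all these zeros to $\Xi_1$ to get $\Xi$. For small enough $\epsilon'>0$ and large $n$, the leading terms decide every comparison whenever $\mathrm{dist}(t,\Xi)>e^{-\epsilon'n}$. This proves **R2**. ∎

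## 6 Decision procedures

**Proof of Theorem 2.2:** Delete any hypothesis that has probability zero under all the priors $\pi_1,\ldots,\pi_d$ in the specification. Let $\rho(T)=(R_{\pi_i}(T))_i$, and let

$$K=\{b\in\mathbb R^d:b\ge\rho(T)\text{ for some test }T\}.$$

The specification can be met exactly when $r=(r_1,\ldots,r_d)\in K$. The set $K$ is convex, upward closed, and contained in the nonnegative orthant. It is closed, by compactness and lower semicontinuity. So each of its points is a convex combination of extreme points plus a nonnegative vector [Rockafellar 1970, Theorem 18.5].

We claim that each extreme point $b$ is $\rho(T)$ for a regular rule $T$. It is $\rho$ of some test, since extreme points are minimal. Take a supporting functional at $b$, restrict to the face on which it is least, and repeat. This exhibits $b$ as the unique lexicographic minimizer on $K$ of linear functionals $y_1,y_2,\ldots$. The first is nonzero and nonnegative, and we scale its coefficients to sum to 1. Put $\lambda(h)=(\sum_i y_{j,i}\pi_i(h))_j$. Then $\rho(T_\lambda)=b$, and $T_\lambda$ is regular by Proposition 5.1.

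If $r$ is in the interior of $K$, some finite mixture of regular rules meets every requirement strictly. Truncating these rules late enough gives periodic rules that still do.

Suppose that $r$ is on the boundary. Choose $y\ge0$, with sum 1, such that $y\cdot r=\min_Ky\cdot b$, and let $\pi=\sum_iy_i\pi_i$. Bayes tests have finite risks, so $y\cdot r=V(\pi)$. By Carathéodory's theorem, we can write

$$(r,1)=\sum_j\alpha_j(\rho(T_j),1)+\sum_{i\in I}\beta_i(e_i,0),\tag{9}$$

where the $T_j$ are regular, the $e_i$ are unit vectors, the coefficients are positive, and the vectors on the right are linearly independent.

Suppose that one of the rules, say $T_1$, is not periodic. Apply Proposition 4.1, taking $\Phi$ to be the Gram determinant of all the vectors in (9). If the new risks are close enough to the old, the vectors on the right remain independent. Since $\Phi$ still vanishes, (9) holds for the $T_j'$, with nearby positive coefficients. But $T_1'$ is not a Bayes test for $\pi$, so this gives $y\cdot r>V(\pi)$, a contradiction. Thus all the $T_j$ are periodic.

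To decide whether $r\in K$, run two searches in parallel. The first enumerates finite sets of periodic rules, and checks by linear programming whether a mixture meets the specification. We have shown that it succeeds exactly when $r\in K$. The second looks for a rational probability vector $y$ and an $n$ such that

$$V_n\Big(\sum_iy_i\pi_i\Big)-M^2/n>y\cdot r.$$

By (1), $V$ is continuous. So, by separation and (1) again, this search succeeds exactly when $r\notin K$. ∎

Theorem 2.2 decides whether $V(\pi)\le r$. To recognize a tie, we must also be able to certify that no test does better than $r$.

**Proof of Theorem 2.1:** For (a), suppose that $V(\pi)$ is algebraic, with minimal polynomial $f$. The rule $T_\pi$ is regular. If it is not periodic, apply Proposition 4.1 with $\Phi=f(R_\pi)$. The roots of $f$ are isolated, so we get a test of risk $V(\pi)$ that is not a Bayes test. This is impossible. So $T_\pi$ is periodic and $V(\pi)$ is rational.

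For (b), take $N$ beyond the time computed in Proposition 5.1, and large enough that the strips are disjoint. Run backward induction over confined tests from time $N$, with terminal values $U^*$ in the rational strips and 0 in the irrational strips. This computes a rational $V^N\le V(\pi)$. Since confined tests have exponential tails, $V^N\to V(\pi)$.

We claim that if $V(\pi)$ is rational, then $V^N=V(\pi)$ for large $N$. By the proof of (a), $T_\pi$ is periodic. Choose a time $n_1$, after the strips have become disjoint, at which $T_\pi$ reaches no node of an irrational strip. A deterministic test that does reach such a node must have chosen $go$ before time $n_1$ at a node where $T_\pi$ stops. Since $T_\pi$ continues whenever this is optimal, that choice was strictly suboptimal. There are finitely many such histories, so the test has risk at least $V(\pi)+\delta$ for a fixed $\delta>0$.

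Now take a deterministic minimizer for $V^N$, and complete it optimally after time $N$. Its true risk is at most $V^N+o(1)$. So, for large $N$, it avoids the irrational strips at time $n_1$, and hence at time $N$. Its true risk is then exactly $V^N$. This proves the claim.

It follows that $V(\pi)\ge r$ exactly when some $V^N\ge r$. Also, $V(\pi)<r$ exactly when some $V_n(\pi)<r$. Searching for both decides whether $V(\pi)<r$, and Theorem 2.2 separates the other two cases.

Finally, posteriors are rational. Stopping is optimal exactly when $V$ at the posterior equals the least expected loss of an action. By (7), stopping with such an action in that case, and continuing otherwise, is a Bayes test. ∎

## 7 Three outcomes

With three outcomes, nodes are count vectors $z\in\mathbb N^3$, and strips become slabs. A slab has room for a counter machine. We first draw the machine, and then design losses that make its runs the only paths worth following.

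For $\alpha\in\mathbb Z^3$, write $s(z)=\alpha\cdot z$. A *maze* consists of the following:

- a vector $\alpha$ with $\alpha_2>0$ and $\alpha_1,\alpha_3<0$;
- a basis $d_1,d_2$ of the lattice $\{z\in\mathbb Z^3:s(z)=0\}$, with positive entries;
- a finite set $S\subset\mathbb Z$ containing 0, some elements of which are *gates*;
- for each gate $s$, a line $z_s+\mathbb Zd_j$, with $s(z_s)=s$ and $j\in\{1,2\}$;
- a set of *target* gates.

A node $z$ is *open* if $s(z)\in S$ and, when $s(z)$ is a gate, $z$ lies on its line. The maze is *solvable* if a path of open nodes leads from 0 to a node whose $s$-value is a target. Each step of a path increases one coordinate by 1.

**Lemma 7.1:** *It is undecidable whether a maze is solvable.*

**Proof:** We reduce from the halting problem for two-counter machines [Minsky 1967], using the coding of Conway [1972]. Give each state $q$ its own prime $P_q>5$. Code a configuration by any number $N=2^{c_1}3^{c_2}5^eP_q$, where $e$ is irrelevant.

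Let $D=6\prod_qP_q$. The residue $j\in\{1,\ldots,D\}$ of $N$ determines a rational $r_j$ such that $r_jN$ codes the next configuration. Both $r_jj$ and $r_jD$ are integers. Multiplying by a power of 5, we may assume that $r_j>1$. For halting and unused residues, take $r_j=5$.

Form a graph with vertices $0,1,\ldots,D$, acting on two integer registers $(a,b)$:

| Edge | Precondition | Label added to $(a,b)$ |
|---|---|---|
| $0\to j$ | $b=0$ | $(-j,\ r_jj)$ |
| $j\to j$ | none | $(-D,\ r_jD)$ |
| $j\to0$ | $a=0$ | $(5,-1)$ |
| $0\to0$ | none | $(5,-1)$ |

From vertex 0 with registers $(N,0)$, the only way to be at 0 with $b=0$ again is through the residue $j$ of $N$, arriving with $(5r_jN,0)$. So the machine halts exactly when an edge $j\to0$ with $j$ a halting residue can be taken. Every label has a positive coordinate sum.

Let $C$ exceed the absolute values of all entries of labels, and put $\iota(a,b)=C(a+b)(1,1,1)+(a,0,0)$. This map is injective and sends labels to positive vectors. Choose a point $v_j$ near 0 for each vertex. Draw an edge $j\to j'$ with label $l$ as three segments from $v_j$ to $v_{j'}+\iota(l)$, through two intermediate points of its own near $\iota(l)/3$ and $2\iota(l)/3$. Every segment increases in all coordinates.

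Repeat the drawing under translation by $\iota(\mathbb Z^2)$. Choose the points rational and in general position, so that segments meet only at shared endpoints. This is possible because, up to translation, only finitely many pairs of segments are close enough to meet, and each unwanted meeting imposes a nontrivial algebraic condition.

Now let $K$ be a large multiple of $C+1$, and put

$$\iota_K(a,b)=K\iota(a,b)+(0,a,a+b),\qquad\alpha=\big(-(KC+1),\ K(KC+1),\ -KC(K-1)\big).$$

The entries of $\alpha$ are, up to sign, the maximal minors of $\iota_K$, and they have no common factor. So $d_1=\iota_K(1,0)$ and $d_2=\iota_K(0,1)$ are a basis of the lattice $s(z)=0$.

Scale the chosen points by $K$, round them, and use $\iota_K$ for translations. Replace each segment by an increasing lattice path at bounded distance from it, periodically. For large $K$, paths that do not share an endpoint are disjoint and nonadjacent. This condition can be checked, so we can find such a $K$. Move the origin to the point representing the initial vertex and registers. By periodicity, the union of the paths is $\{z:s(z)\in S\}$ for a finite set $S$.

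Mark the first intermediate point of each edge. Without the marked points, the union falls into nonadjacent pieces, one for each vertex and value of the registers. An increasing path can cross a marked point only from the piece of the edge's source to the piece of its destination. Thus paths in the union project to runs of the graph, ignoring preconditions, and every such run lifts to a path.

The copies of a marked point are exactly the lattice points with its $s$-value. Those at which a given precondition holds form a line in direction $d_1$ or $d_2$. Make these the gates, with the halting edges as targets. ∎

**Proof of Theorem 2.3:** Given a maze, let $B=(S+\{\alpha_1,\alpha_2,\alpha_3\})\setminus S$. The actions are the elements of $S\cup B$. We allow negative losses during the construction, and add a constant at the end. Define

$$\delta_h(s)=1+\sum_{o=1}^3\mu_h(o)\ell(s+\alpha_o,h)-\ell(s,h).$$

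This is the net cost under $h$ of one more observation, for an agent who takes action $s(z)$ on stopping at $z$.

*Two hypotheses make the walls.* Since $\alpha$ has entries of both signs, there are positive rational distributions with $\mu_{g'}(o)=2^{\alpha_o}\mu_g(o)$. Then $\mu_{g'}(z)=2^{s(z)}\mu_g(z)$. By Jensen's inequality, $m=-\sum_o\mu_g(o)\alpha_o$ and $m'=\sum_o\mu_{g'}(o)\alpha_o$ are positive.

There is a bounded function $\varphi$ on $\mathbb Z$ such that $\sum_o\mu_g(o)\varphi(s+\alpha_o)-\varphi(s)$ is zero on $S$ and positive elsewhere. Indeed, the walk on $\mathbb Z$ under $g$ is transient, so the expected number $\Gamma(s,s')$ of visits to $s'$ from $s$ is bounded. We can take $\varphi(s)=-\sum_{s'\notin S}2^{-|s'|}\Gamma(s,s')$. The equations on $S$ are rational and involve only the values on $S\cup B$. So we can perturb those values to rationals, preserving the equations and the finitely many affected inequalities.

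For all integers $s$, put

$$\ell(s,g)=\frac sm+\frac{3\cdot2^s}{2m'}+\eta\varphi(s),\qquad\ell(s,g')=-\frac s{m'}+\frac{3\cdot2^{-s}}{2m},$$

where $\eta>0$ is rational. Only the values on $S\cup B$ are part of the problem. Direct calculation shows that $\delta_{g'}=0$, and that $\delta_g$ is zero on $S$ and positive elsewhere.

Give $g,g'$ the weights $1,2^s$. Ignoring $\eta\varphi$, the loss of $s+j$ exceeds that of $s$ by

$$\frac1m\Big(j+\tfrac32(2^{-j}-1)\Big)+\frac{2^s}{m'}\Big(-j+\tfrac32(2^j-1)\Big).$$

For $j\ne0$, this is at least $1/(4m)$. Choose $\eta$ so that the margin remains at least $1/(8m)$.

For these two hypotheses, weighted by their likelihoods, action $s(z)$ thus beats every other action by a fixed multiple of $\mu_g(z)$. When $s(z)\in B$, it also beats every test that continues, by at least $\delta_g(s(z))\mu_g(z)$. To see this for a bounded test, replace each final action by the $s$-value of its node, which can only lower the risk, and telescope. For a test of finite risk, truncate and take limits.

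*Six hypotheses make the gates.* If $s(z)\in S\cup B$, then $z_2\ge c(z_1+z_2+z_3)-O(1)$ for some $c>0$. So, given any positive distribution $\mu$, every distribution $\nu$ with $\nu(2)$ small enough satisfies

$$\nu(z)=O(\mu(z))\quad\text{whenever }s(z)\in S\cup B.\tag{10}$$

Here $\nu(z)=\prod_o\nu(o)^{z_o}$, a notation we use for all $z\in\mathbb Z^3$.

Let $(d,e)$ be $(d_1,d_2)$ or $(d_2,d_1)$. We claim that there are positive rational distributions $\nu_1,\nu_2,\nu_3$, with $\nu_j(2)$ as small as we like, that have the same value at $d$ and distinct values $\beta_1<\beta_2<\beta_3$ at $e$.

Take a short arc of a level curve of $\nu(d)$ on which $\nu(2)$ is small. Two points of the arc that agree at $e$ differ by factors $\tau^{\alpha_o}$, and $\sum_o\nu(o)\tau^{\alpha_o}=1$ has at most two positive solutions. So we can pick three real points with distinct values at $e$. They are linearly independent, because the curve is strictly convex. Approximate the coordinatewise ratios $\nu_j/\nu_1$ by positive rational vectors $\tau_j$ with $\tau_j(d)=1$; such vectors are dense, by a monomial parametrization. Solve the three rational linear equations $\sum_o\nu(o)\tau_j(o)=1$ for $\nu$. The coordinatewise products $\nu\tau_j$ prove the claim.

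Choose $\gamma,\gamma'\in(0,1)$ with $\beta_2=\gamma\beta_1+(1-\gamma)\beta_3$ and $\beta_2^{-1}=\gamma'\beta_1^{-1}+(1-\gamma')\beta_3^{-1}$. Put $(c_1,c_2,c_3)=(\gamma+\gamma',-2,2-\gamma-\gamma')$. The function $\sum_jc_j(\beta_j/\beta_2)^k$ is convex in $k$ and vanishes at 0. By Jensen's inequality, it is positive at $\pm1$. So it is bounded below by a positive constant on the nonzero integers.

Add the three distributions as hypotheses. Prescribe $\delta_{\nu_j}(s)=c_j/\nu_j(z_s)$ at the gates of direction $d$, and 0 elsewhere in $S$. At such a gate, write $z=z_s+id+ke$. Then

$$\sum_j\nu_j(z)\delta_{\nu_j}(s)=\nu_2(d)^i\sum_jc_j\beta_j^k.\tag{11}$$

This is zero if $z$ is open, and at least a fixed positive multiple of $\nu_2(z)$ otherwise. Do this for both directions, choosing all the hypotheses distinct and such that (10) holds with $\mu=\mu_g$.

*One hypothesis marks the targets.* Choose a ninth hypothesis $h_*$, with $\mu_{h_*}(2)$ so small that it satisfies (10) against each of the other eight. Prescribe $\delta_{h_*}(s)=-1$ at the targets and 0 elsewhere in $S$.

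For each of the last seven hypotheses, the prescribed values are realized by rational losses. We set the losses on $B$ to 0 and solve the linear equations on $S$, which are nonsingular because the walk leaves $S$ with probability 1. Now add a constant to make all losses of actions nonnegative.

*The prior.* Up to normalization, give weight 1 to $g$ and $g'$, weight $\eta_1$ to the six gate hypotheses, and weight $\eta_2\le\eta_1$ to $h_*$. For small $\eta_1$, (10) shows that the last seven hypotheses cannot overcome the margins established for $g$ and $g'$. So a Bayes test stops when $s(z)\in B$, and takes action $s(z)$ whenever it stops.

By telescoping, the risk of a deterministic test of this kind exceeds that of stopping at once by

$$\sum_{\omega\,:\,\text{the test chooses }go}\Delta(z_\omega),\qquad\text{where }\Delta(z)=\sum_h\pi(h)\mu_h(z)\delta_h(s(z)).$$

The sum is over the histories that the test reaches, and $z_\omega$ is the node of $\omega$. At an open node, $\Delta$ is negative if $s(z)$ is a target, and zero otherwise. So if the maze is solvable, the test that continues exactly along a solution, including its last node, beats stopping.

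If the maze is not solvable, every history that reaches a target passes through a node that is not open. Group the negative contributions of $h_*$ by the prefix ending at the first such node $z$. Since the expected time to leave $S$ is bounded, each group totals $O(\eta_2\mu_{h_*}(z))$ in absolute value. By (10) and (11), the gate hypotheses contribute more than this at $z$ itself, once $\eta_2$ is small enough. So stopping at once is optimal.

All the constants can be computed from the maze, and the theorem follows from Lemma 7.1. ∎

## 8 Conclusion

For the testing problems considered here, the boundary of exact reasoning lies between two outcomes and three. With two, optimal tests can be aperiodic, but aperiodic behavior cannot produce an exact tie with a rational number. This is what makes both the Bayesian and the prior-free questions decidable.

The results have limits. Our procedures are searches, and Lemma 3.1 gives no bound on how long they run. We have assumed distinct, positive likelihood functions. Our risks combine losses with sampling costs, so Theorem 2.2 does not cover separate bounds on error probabilities and expected sample sizes. Such bounds can lead to objectives for which Lemma 2.4 fails. Finally, Theorem 2.3 uses a specially designed loss table. We do not know whether three outcomes suffice for undecidability when the agent simply names a hypothesis and all errors cost the same.
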